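# Denoising vs. Sampling: The Cost of Correct Samples for Efficient Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model is trained to denoise and then used to sample. The Bayes-optimal drift does both, but it may be intractable even when the target is easy to sample. Montanari and Vu showed that near-optimal polynomial-time drifts can sample incorrectly, and left open whether some other near-optimal drift, possibly non-Lipschitz, samples well. We settle this question. If one-way functions exist, there is an easily sampled target on which every efficient drift with loss within $K$ of the efficient optimum has sampling error at least $e^{-K}-o(1)$. A matching upper bound holds for every samplable target, and the cryptographic assumption is necessary. In contrast, for the sparse rank-one matrices studied by Montanari and Vu, correct sampling costs only superpolynomially small loss. Finally, for every samplable target, fooling all tests of a given polynomial size costs no loss at all.

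## 1 Introduction

Diffusion models use one function for two tasks. In training, the function recovers a data point from a noisy observation and is scored by its squared error. In generation, it is the drift of a process that turns noise into a sample. Standard analyses connect the tasks by assuming that the drift is close to the Bayes-optimal denoiser. When no efficient denoiser is close to Bayes-optimal, these analyses give no guarantee.

Sparse matrices illustrate the difficulty. It is easy to draw a sparse vector $u$ and output $uu^\top$. Over a wide range of noise levels, however, recovering $uu^\top$ is statistically possible and conjecturally intractable. An efficient denoiser then does best by predicting almost zero, and a sampler driven by it produces noise. Must a good efficient denoiser be a bad sampler?

Montanari and Vu [MV25] proved two results in this direction, for targets with such an information–computation gap. Some near-optimal efficient drifts sample incorrectly. So do all near-optimal drifts that are sufficiently Lipschitz and act optimally on pure noise. They left the remaining case open: "In principle there could still be non-Lipschitz polytime drifts that are near score matching optimizers and sample well" [MV25, Section 2].

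**Setting.** The target $\mu$ is supported on the unit ball of $\mathbb R^d$. Fix a step $\Delta$, times $t_i=i\Delta$ and a horizon $T=N\Delta$. The *data chain* is $Y_i=t_ix+W_{t_i}$, where $x\sim\mu$ and $W$ is an independent Brownian motion. A drift $m$ has risk and *score-matching loss*
$$R(m,t)=\mathbb E\|m(tx+W_t,t)-x\|^2,\qquad L(m)=\frac\Delta2\sum_{i=0}^{N-1}R(m,t_i).$$
Its *sampler* starts at $\hat Y_0=0$ and uses independent standard Gaussians $g_i$:
$$\hat Y_{i+1}=\hat Y_i+\Delta\, m(\hat Y_i,t_i)+\sqrt\Delta\,g_i .$$
The output $\hat x$ is the projection of $\hat Y_N/T$ onto the unit ball. The *sampling error* is $\mathrm{err}(m)=\mathrm{TV}(\hat Y_N,Y_N)$. It controls the Wasserstein distance, since $W_1(\hat x,\mu)\le2\,\mathrm{err}(m)+\sqrt{d/T}$.

### 1.1 Our contributions

We ask how much loss must be given up, relative to a given efficient drift, in order to sample correctly.

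**Loss minimization vs. correct sampling.** Assuming one-way functions, we exhibit a samplable target with an explicit optimal efficient drift. Every efficient drift within $o(1)$ of its loss has sampling error $1-o(1)$. The drift may be discontinuous, unbounded or randomized, and may remember its whole trajectory. We also show that such a target exists only if one-way functions do.

**The exact tradeoff.** On this target, error $\varepsilon$ costs excess loss $\log(1/\varepsilon)$. On every samplable target, that amount suffices.

**Positive results: when correct samples are free.** For sparse rank-one matrices, the drifts that [MV25] ask about exist unconditionally. For arbitrary samplable targets, the conflict disappears once samples need only fool tests of a given polynomial size.

| Target | Requirement on samples | Excess loss |
|---|---|---|
| Pseudorandom | Error $\varepsilon$ in TV or $W_1$ | At least $\log(1/\varepsilon)$ |
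| Any samplable target | Error $\varepsilon$ in TV | At most $\log(1/\varepsilon)$ |
| Any samplable target | Fool tests of a given size | None |
| Sparse rank-one, $n\times n$ | Error $o(1)$ in $W_1$ | $n^{-\omega(1)}$ |

*Table 1: The cost of sampling. The first two rows omit arbitrarily small additive terms.*

## 2 Related work

**Computational limits of diffusions.** The closest work is [MV25], whose normalization and sampler we adopt. Their general impossibility theorem needs Lipschitz and pure-noise hypotheses, and its application rests on a conjectured algorithmic threshold. Ours has no regularity hypotheses and uses a necessary assumption. They also give drifts that sample correctly, but with risk about $2$ at every time. Obstructions caused by phase transitions are studied in [GDKZ24]. Cryptographic hardness is known for score estimation [Son24] and posterior sampling [GJPPX24], and query lower bounds appear in [XP26]. These results do not exclude a drift that is far from the true score, optimal among efficient drifts, and a correct sampler.

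**Pseudorandomness and conflicting objectives.** Chen, Li, Li and Meka [CLLM22] use pseudorandom generators to separate minimax optimality from distribution learning for GANs. Amit, Reingold and Rothblum [ARR25] use a computationally hidden subpopulation to put loss minimization in conflict with accurate classification rates. Our lower bound likewise uses a hidden set that forces efficient predictors to average.

**Likelihood and sample quality.** The relation between score matching and KL divergence is standard [SDME21, CCL+23]. Theis, van den Oord and Bethge [TOB16] observe that keeping a model with weight $\varepsilon$ in a mixture costs at most $\log(1/\varepsilon)$ in log-likelihood. Our upper bound realizes such a mixture with a memoryless drift.

**From tests to lower loss.** Distinguishers can be used to reduce the log loss of language models [AGK22] and to guide diffusions [KKKKM23]. We prove a quantitative discrete-time version for drifts with no smoothness, and iterate it as in the regularity lemma of [TTV09].

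## 3 Overview of results and techniques

### 3.1 Loss minimization vs. correct sampling

*Example.* Let $\mu$ be a pseudorandom distribution on a tiny subset of the cube. The best efficient denoiser treats the data as uniform on the cube. Its sampler therefore outputs a nearly uniform point, which is almost orthogonal to the whole support of $\mu$. The next theorem says that no equally good efficient denoiser avoids this.

**Theorem 3.1** (Informal, see Theorem C.1 and Corollary C.3). *If one-way functions exist, there is a samplable target on which every efficient drift with excess loss $K$ has sampling error at least $e^{-K}-o(1)$. Conversely, such a target implies one-way functions.*

*Proof overview.* The loss of an efficient drift can be estimated from $x$ alone. It is therefore almost unchanged when $\mu$ is replaced by the uniform distribution $\nu$. Under $\nu$, the best efficient drift is Bayes-optimal, so excess loss bounds a KL divergence between trajectories. The data chain of $\nu$ ends far from the support of $\mu$ with probability $1-o(1)$. A sampler within divergence $K$ of it does so with probability at least $e^{-K}-o(1)$. This last step is information-theoretic, so it applies although the event is hard to recognize. ∎

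**Theorem 3.2** (Informal, see Theorem D.1). *For every samplable target, any efficient drift can be modified to have sampling error $\varepsilon$ at a cost of $\log(1/\varepsilon)$ in loss.*

*Proof overview.* In its first few steps, the drift steers a $1-\varepsilon$ fraction of trajectories into a region that data rarely visits. Its later behavior in that region barely affects the loss, so it can produce a correct sample there. ∎

### 3.2 Positive results: when correct samples are free

The failure in the example is invisible to efficient tests. The next result shows that failures visible to such tests can be removed.

**Theorem 3.3** (Informal, see Theorem E.2). *For every samplable target and polynomial $s$, any efficient drift can be replaced by a polynomial-size drift that has no greater loss and fools tests of size $s$.*

*Proof overview.* A successful test yields a drift whose loss is lower by a constant. We repeat until no test succeeds, or until the savings pay for Theorem 3.2. ∎

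**Theorem 3.4** (Informal, see Theorem F.1). *For sparse rank-one matrices, any efficient drift can be replaced by a bounded efficient drift that samples correctly. Its risk is at most superpolynomially small above the original at every noise level.*

*Proof overview.* At early times we symmetrize the drift. At later times we round the state to a valid matrix, and show that this choice reinforces itself. By symmetry, the chosen matrix is uniform. ∎

### 3.3 Limitations and implications

**Limitations.** The lower bound uses a cryptographic target and vanishing step size. The exact tradeoff is for the likelihood weighting of noise levels used in $L$. Theorems 3.2 and 3.3 concern constant $\varepsilon$, use a sampler for $\mu$, and may produce drifts of large norm. They do not say that training finds these drifts.

**Implications.** An information–computation gap does not by itself force a choice between denoising and sampling. Some samplable target forces this choice exactly when one-way functions exist.

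## A Appendix roadmap

Appendix B gives definitions and standard tools. Appendix C proves the lower bound and the necessity of its assumption. Appendix D proves the matching upper bound. Appendix E treats efficient tests, and Appendix F treats sparse rank-one matrices.

## B Preliminaries

Asymptotics are in $d$, logarithms are natural, and $\mathrm{negl}$ denotes $d^{-\omega(1)}$. *Efficient* means probabilistic polynomial time. A target is *samplable* if an efficient algorithm draws from it.

**Definition B.1** (Schedule). A *schedule* is an efficiently computable pair $(\Delta,T)$ with $\Delta\to0$, $T/d\to\infty$ and $N=T/\Delta\le\mathrm{poly}(d)$ an integer. It is *fine* if $\Delta T\to0$.

For example, $T=d^2$ and $\Delta=d^{-3}$ is a fine schedule. We evaluate $L$ on the sampler's grid because an integral over $t$ would not constrain an irregular drift at the times when it is used.

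A drift is *bounded* if $\|m\|\le1$. Projecting a drift onto a centered ball of radius at least $1$ cannot increase its risk. The drifts we construct see only $(y,t)$ and fresh coins. Lemma B.2 and Theorem C.1 also allow the drift at step $i$ to depend on all states up to step $i$, and on coins $\omega$ shared between steps.

Algorithms read real inputs to polynomially many bits. Each step adds Gaussian noise of variance $\Delta\ge1/\mathrm{poly}(d)$, so exponentially small numerical errors change the laws of the chains by exponentially small amounts. We write the constructions in exact arithmetic and omit these errors.

Let $m_\mu(y,t)=\mathbb E[x\mid tx+W_t=y]$ be the Bayes drift. Let $P^\mu$ be the joint law of $\omega$ and the data chain, and let $Q^m$ be the joint law of $\omega$ and the sampler's chain. We write $L_\mu$ when the target needs naming.

**Lemma B.2** (Excess loss bounds divergence). *For every target and drift,*
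$$\mathrm{KL}(P^\mu\|Q^m)\le L(m)-L(m_\mu)+\Delta/2 .$$
*In particular, $\mathrm{err}(m_\mu)\le\sqrt\Delta/2$.*

*Proof.* Let $P_x$ be $P^\mu$ conditioned on $x$. The transitions of $P_x$ and $Q^m$ are Gaussians with covariance $\Delta I$ whose means differ by $\Delta(x-m)$. The chain rule and the sufficiency of $Y_N$ for $x$ give
$$L(m)=\mathbb E_x\mathrm{KL}(P_x\|Q^m)=I(x;Y_N)+\mathrm{KL}(P^\mu\|Q^m).$$
By [GSV05], $I(x;Y_N)=\frac12\int_0^TR(m_\mu,t)\,dt$. The integrand is non-increasing and lies in $[0,1]$, so $I(x;Y_N)\ge L(m_\mu)-\Delta/2$. The last assertion follows from Pinsker's inequality. ∎

We use two cryptographic facts.

**Fact B.3** [HILL99]. *If one-way functions exist, there is a polynomial-time map $G:\{0,1\}^{\lceil\sqrt d\rceil}\to\{\pm1\}^d$ whose output on a uniform seed no efficient algorithm distinguishes from uniform with non-negligible advantage.*

**Fact B.4** [IL89]. *Suppose one-way functions do not exist. For every samplable pair $(X_d,Z_d)$ and polynomial $p$, there is an efficient $\mathcal A$ such that $(\mathcal A(1^d,Z_d),Z_d)$ is within total variation $1/p(d)$ of $(X_d,Z_d)$ for infinitely many $d$.*

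## C When loss minimization contradicts correct sampling

Let $\nu$ be uniform on $\{\pm1/\sqrt d\}^d$. Its Bayes drift is $m_\star(y,t)=\tanh(y/\sqrt d)/\sqrt d$, applied coordinate-wise.

**Theorem C.1** (Correct samples require excess loss). *Assume one-way functions exist. There is a samplable $\mu$ on the unit sphere such that the following hold for every schedule, efficient drift $m$ and constant $K\ge0$.*

1. *$L(m)\ge L(m_\star)-\mathrm{negl}$.*
2. *Whenever $L(m)\le L(m_\star)+K$, both $\mathrm{err}(m)$ and $W_1(\hat x,\mu)$ are at least $e^{-K}-o(1)$.*
3. *If in addition $R(m,T)=o(1)$, the same Wasserstein bound holds for the denoised output $m(\hat Y_N,T)$.*

*Proof.* Let $\mu$ be the law of $G(s)/\sqrt d$ for a uniform seed $s$, and let $\mathcal S$ be its support.

*Transferring the loss.* Suppose $m'$ is efficient and $\|m'\|\le B\le\mathrm{poly}(d)$. Given $x$, a distinguisher can simulate the data chain and compute the realized loss, which lies in $[0,T(B+1)^2/2]$. It then accepts with probability proportional to this value. Fact B.3 gives
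$$|L_\mu(m')-L_\nu(m')|\le\mathrm{negl}.\tag{1}$$
For Item 1, project $m$ onto the unit ball, apply (1) to it and to $m_\star$, and use that $m_\star$ minimizes $L_\nu$.

*Truncating the drift.* Now assume $L_\mu(m)\le L_\mu(m_\star)+K\le2T+K$. Let $v_i$ be the value of $m$ at step $i$, and let $\bar m$ be the projection of $m$ onto the ball of radius $N+1$. By Markov's inequality,
$$P^\mu\big[\exists i<N:\|v_i\|>N+1\big]\le\frac{2L_\mu(m)}{\Delta N^2}=O(1/N).$$
This event is efficiently checkable, so it also has probability $o(1)$ under $P^\nu$. Since $L_\mu(\bar m)\le L_\mu(m)$, Equation (1) and Lemma B.2 applied to $\nu$ yield
$$\mathrm{KL}(P^\nu\|Q^{\bar m})\le K+\Delta/2+\mathrm{negl}.\tag{2}$$

*Separating the supports.* Put $f(z)=\max_{x_0\in\mathcal S}\langle x_0,z\rangle$ and $\alpha=d^{-1/8}$. Under $P^\nu$, Hoeffding's inequality, the Gaussian tail bound and a union bound show that $f(Y_N/T)>2\alpha$ has probability at most
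$$2^{\lceil\sqrt d\rceil}\big(e^{-\alpha^2d/2}+e^{-\alpha^2T/2}\big)=o(1).$$
Let $F$ be the event that the final state $y$ satisfies $f(y/T)\le2\alpha$ and that $\|v_i\|\le N+1$ for all $i<N$. Then $p=P^\nu(F)=1-o(1)$.

The samplers of $m$ and $\bar m$ coincide until the first truncation, so $F$ has the same probability $q$ under both. With $H_2$ denoting binary entropy, data processing in (2) gives
$$p\log(1/q)-H_2(p)\le K+o(1).$$
Hence $q\ge e^{-K}-o(1)$.

*Bounding the errors.* Under $P^\mu$, we have $f(Y_N/T)\ge1+\langle x,W_T\rangle/T>2\alpha$ with probability $1-o(1)$. Thus $\mathrm{err}(m)\ge q-o(1)$. On $F$, every $x_0\in\mathcal S$ satisfies $\|\hat x-x_0\|\ge1-\langle x_0,\hat x\rangle\ge1-2\alpha$. Thus $W_1(\hat x,\mu)\ge(1-2\alpha)q$, proving Item 2.

For Item 3, fix a rational $\beta>0$ and add the condition $\|v_N-y/T\|\le\beta$ to $F$. It holds with probability $1-o(1)$ under $P^\mu$, because $R(m,T)\to0$ and $d/T\to0$. It is efficiently checkable, so the same is true under $P^\nu$. The bound on $q$ is therefore unchanged, and $f(v_N)\le2\alpha+\beta$ on $F$. Letting $\beta\to0$ finishes the proof. ∎

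The proof also applies to polynomial-size drifts if the one-way function is secure against circuits.

### C.1 One-way functions are necessary

**Theorem C.2.** *Suppose one-way functions do not exist. For every samplable target and schedule, some efficient bounded drift $m$ satisfies, for infinitely many $d$,*
$$L(m)\le L(m_\mu)+1/d\qquad\text{and}\qquad\mathrm{err}(m)\le\sqrt{1/(2d)+\Delta/4}.$$

*Proof.* Fix an integer-valued polynomial $M\ge3dT$. Apply Fact B.4 with error $1/M$ to $X=x$ and $Z=(i,Y_i)$, where $i<N$ is uniform. Rounding $Y_i$ changes the Bayes risk negligibly, because the Jacobian of $m_\mu(\cdot,t)$ is a posterior covariance and has norm at most $1$.

Let $m$ average $M$ independent outputs of $\mathcal A$, each projected onto the unit ball. Let $\delta(Z)$ be the total variation distance between the output of $\mathcal A$ and the posterior, so that $\mathbb E\delta(Z)\le1/M$. Given $Z$, the drift has variance at most $1/M$ and bias at most $2\delta(Z)$. Therefore
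$$L(m)-L(m_\mu)=\frac T2\,\mathbb E\|m-m_\mu\|^2\le\frac{5T}{2M}<\frac1d .$$
Lemma B.2 and Pinsker's inequality bound the sampling error. ∎

**Corollary C.3.** *Fix a schedule. One-way functions exist if and only if there are a samplable target, an efficient drift $m_0$ and a constant $c>0$ with the following property: every efficient drift $m$, for all large $d$, has $L(m)>L(m_0)+c$ or $\mathrm{err}(m)>c$.*

*Proof.* For the forward direction, use Theorem C.1 with $K=c=1/2$. For the converse, use Theorem C.2 and $L(m_\mu)\le L(m_0)$. ∎

## D Translating excess loss to correct samples

**Theorem D.1** (Matching upper bound). *Fix a samplable target, a schedule and constants $\varepsilon,\eta\in(0,1)$. For all large $d$ and every drift $m_0$, there is a drift $m$ with*
$$L(m)\le L(m_0)+\log(1/\varepsilon)+\eta,\qquad\mathrm{err}(m)\le\varepsilon+\eta .$$
*Evaluating $m$ takes polynomial time and at most one call to $m_0$.*

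*Proof.* Consider the one-dimensional target $\pi=\varepsilon\delta_0+(1-\varepsilon)\delta_1$. Its Bayes drift is
$$\psi(z,s)=\frac{(1-\varepsilon)e^{z-s/2}}{\varepsilon+(1-\varepsilon)e^{z-s/2}} .$$
For a scalar Brownian motion $B$, the process $Z_s=\varepsilon+(1-\varepsilon)e^{B_s-s/2}$ satisfies $dZ_s=Z_s\psi(B_s,s)\,dB_s$. Since $Z_0=1$ and $Z_s\ge\varepsilon$, Itô's formula gives, for every $b>0$,
$$\frac12\int_0^b\mathbb E\,\psi(B_s,s)^2\,ds=-\mathbb E\log Z_b\le\log(1/\varepsilon).$$
Choose a constant $b$ with $33e^{-b/32}\le\eta/4$. Then choose an integer constant $J$ so large that $\theta=b/J$ satisfies $\sqrt\theta\le\eta/2$ and
$$\frac\theta2\sum_{i<J}\mathbb E\,\psi(B_{i\theta},i\theta)^2\le\log(1/\varepsilon)+\eta/4.\tag{3}$$
This is possible because the integrand is continuous.

*The drift.* Put $A=\sqrt{\theta/\Delta}$, which tends to infinity. At step $i$ and state $y$, write $s_i=i\theta$ and $z=A\langle y,e_1\rangle$. Call the state *marked* if $z>s_i/2$. Define
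$$m(y,t_i)=\begin{cases}A\psi(z,s_i)e_1& i<J,\\ Ae_1& J\le i<N-1,\ y\text{ marked},\\ (Tx'+\sqrt{T-\Delta}\,g'-y)/\Delta& i=N-1,\ y\text{ marked},\\ m_0(y,t_i)&\text{otherwise,}\end{cases}$$
where $x'\sim\mu$ and the standard Gaussian $g'$ are drawn afresh.

*Sampling error.* During the first $J$ steps, $z$ follows the sampler for $\pi$ with drift $\psi$ and step $\theta$. By Lemma B.2, $z_J$ is within total variation $\eta/4$ of $b\zeta+B_b$, where $\zeta\sim\pi$. Hence $z_J\ge3b/4$ with probability at least $1-\varepsilon-e^{-b/32}-\eta/4$.

On this event, and while the state remains marked, $z_i-s_i/2$ is a discretely observed Brownian motion with drift $1/2$, started at or above $b/4$. Such a motion ever reaches zero with probability at most $e^{-b/4}$. So step $N-1$ is marked with probability at least $1-\varepsilon-\eta$. Conditioned on this, $\hat Y_N$ has exactly the law of $Y_N$.

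*Loss.* On the data chain, $z_i=B_{s_i}+s_ix_1/A$. The first $J$ steps contribute at most
$$\frac\theta2\sum_{i<J}\mathbb E\big(\psi(z_i,s_i)+1/A\big)^2\le\log(1/\varepsilon)+\eta/4+o(1),$$
by (3) and because $\psi$ is bounded and Lipschitz in $z$.

Once $A\ge4$, the data chain is marked at step $i$ with probability at most $\Pr[B_{s_i}>s_i/4]\le e^{-s_i/32}$. Marked steps with $J\le i<N-1$ therefore contribute at most
$$\frac{\Delta(A+1)^2}{2}\sum_{i\ge J}e^{-i\theta/32}\le\frac{\theta e^{-b/32}}{1-e^{-\theta/32}}\le33e^{-b/32}\le\eta/4.$$
By Cauchy–Schwarz, a marked last step contributes at most $\mathrm{poly}(d)\,e^{-(N-1)\theta/64}$. This is $o(1)$ because $N\ge d$. The remaining contributions total at most $L(m_0)$. ∎

## E Translating tests to lower loss

A *test* is a function $D:\mathbb R^d\to\{0,1\}$. Its *advantage* against a drift is $\Pr[D(Y_N)=1]-\Pr[D(\hat Y_N)=1]$.

**Lemma E.1** (Improving a drift). *Suppose $D$ has advantage at least $\gamma>0$ against a bounded drift $m$, with $\Delta\le1/16$ and $\Delta T\le\gamma^2/1280$. Then there is a bounded drift $m'$ with*
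$$L(m')\le L(m)-\gamma^2/32 .$$
*Evaluating $m'$ takes $\mathrm{poly}(d,N,1/\gamma)$ operations and calls to $m$ and $D$.*

*Proof.* Set $h_N=1+\gamma D$. For a standard Gaussian $g$, define backwards
$$H_i(z)=\mathbb E\,h_{i+1}(z+\sqrt\Delta g),\qquad h_i(y)=\mathbb E\,H_i\big(y+\Delta m(y,t_i)\big),$$
where the second expectation is over the coins of $m$. All these functions take values in $[1,2]$, and $h_i(y)$ is the expected final value of $h_N$ for the sampler started from $y$ at step $i$.

Let $p$ and $q$ be the acceptance probabilities of $D$ on $Y_N$ and $\hat Y_N$. Then
$$\mathbb E\log h_N(Y_N)-\log h_0(0)=p\log(1+\gamma)-\log(1+\gamma q)\ge\gamma^2/2 .$$
Write $v_i=m(Y_i,t_i)$. Telescoping along the data chain and applying Jensen's inequality to the coins of $m$ gives
$$\frac{\gamma^2}2\le\sum_{i<N}\mathbb E\log\frac{h_{i+1}(Y_{i+1})}{H_i(Y_i+\Delta v_i)}.\tag{4}$$

*Bounding one step.* Condition on $(x,Y_i,v_i)$. Put $z=Y_i+\Delta v_i$ and $\delta_i=\sqrt\Delta(x-v_i)$, so that $\|\delta_i\|^2\le4\Delta\le1/4$. Define
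$$r(g)=\frac{h_{i+1}(z+\sqrt\Delta g)}{H_i(z)}-1,\qquad a_i=\mathbb E[r(g)g],\qquad\rho^2=\mathbb E\,r(g)^2 .$$
Then $r\in[-1/2,1]$, $\mathbb Er=0$ and $\|a_i\|\le\rho\le1$.

The next state has the law of $z+\sqrt\Delta(g+\delta_i)$. The conditional value of the $i$-th term of (4) is therefore $\mathbb E[\Lambda\log(1+r)]$, where $\Lambda=\exp(\langle\delta_i,g\rangle-\|\delta_i\|^2/2)$. We use $\log(1+r)\le r-r^2/4$, which holds on $[-1/2,1]$, and bound the two parts.

First,
$$\mathbb E(\Lambda-1-\langle\delta_i,g\rangle)^2=e^{\|\delta_i\|^2}-1-\|\delta_i\|^2\le16\Delta^2 .$$
By Cauchy–Schwarz, $\mathbb E[\Lambda r]\le\langle\delta_i,a_i\rangle+4\Delta\rho$.

Second, $\Lambda<1/2$ implies $\langle\delta_i,g\rangle<-1/2$. By the fourth moment, this has probability at most $48\|\delta_i\|^4\le768\Delta^2$. Since $r^2\le1$, we get $\mathbb E[\Lambda r^2]\ge\rho^2/2-384\Delta^2$.

Using $4\Delta\rho\le\rho^2/16+64\Delta^2$, the term is at most $\langle\delta_i,a_i\rangle-\|a_i\|^2/16+160\Delta^2$. So (4) yields
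$$\sum_{i<N}\mathbb E\Big[\langle\delta_i,a_i\rangle-\frac{\|a_i\|^2}{16}\Big]\ge\frac{\gamma^2}2-160\Delta T\ge\frac{3\gamma^2}{8}.\tag{5}$$

*The new drift.* The vector $a_i$ depends only on $(i,Y_i,v_i)$, so $v_i'=v_i+a_i/(8\sqrt\Delta)$ defines a drift. It satisfies
$$\frac\Delta2\|x-v_i'\|^2=\frac12\Big\|\delta_i-\frac{a_i}8\Big\|^2=\frac12\|\delta_i\|^2-\frac18\Big(\langle\delta_i,a_i\rangle-\frac{\|a_i\|^2}{16}\Big).$$
By (5), its loss is at most $L(m)-3\gamma^2/64$.

It remains to compute $a_i=\mathbb E[h_{i+1}(z+\sqrt\Delta g)g]/H_i(z)$. Draw $g$, run the sampler from $z+\sqrt\Delta g$ at step $i+1$ to the end, and record $h_Ng$ and $h_N$. Average each over $M\ge d$ independent runs and take the ratio. The true and estimated denominators lie in $[1,2]$, so the mean squared error is $O(d/M)$.

Since $\|\delta_i-a_i/8\|\le1$, using the estimate adds $O(N\sqrt{d/M})$ to the loss. This is at most $\gamma^2/64$ for a suitable $M=O(dN^2/\gamma^4)$. Projecting onto the unit ball gives $m'$. ∎

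**Theorem E.2** (Fooling tests at no cost). *Fix a samplable target, a fine schedule, an efficient drift $m_0$, a polynomial $s$ and a constant $\varepsilon\in(0,1)$. For all large $d$, there is a polynomial-size drift $m$ with $L(m)\le L(m_0)$ such that no circuit of size $s(d)$ distinguishes $\hat Y_N$ from $Y_N$ with advantage exceeding $\varepsilon$ in absolute value.*

*Proof.* Start from the projection of $m_0$ onto the unit ball, and put $K=\log(2/\varepsilon)+1$. While some size-$s$ circuit or its complement has advantage above $\varepsilon$, apply Lemma E.1 with $\gamma=\varepsilon$. Perform at most $\lceil32K/\varepsilon^2\rceil$ rounds.

If the process stops early, the current drift has the required properties. Otherwise its loss is at most $L(m_0)-K$. Theorem D.1, with both parameters equal to $\varepsilon/2$, then gives loss at most $L(m_0)$ and total variation error at most $\varepsilon$. There are constantly many rounds, each increasing the size polynomially. ∎

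## F Correct samples for sparse rank-one matrices

Let $n\ge2$ and $d=n^2$. Let $u$ be uniform among the vectors in $\{0,\pm1/\sqrt k\}^n$ with exactly $k$ nonzero entries. The running example of [MV25] is the law $\mu_{n,k}$ of $uu^\top$, with the Frobenius norm. Put $\tau=8k^2\log^2n$.

**Theorem F.1.** *For every efficient drift $m_0$ there is an efficient bounded drift $m$, independent of $\Delta$ and $T$, with the following properties.*

1. *For every $t\ge0$,*
$$R(m,t)\le R(m_0,t)+4n^2e^{-t/(8k^2)}\mathbf 1[t\ge\tau].$$
*In particular, the excess loss is at most $n^{-\omega(1)}$, whether integrated over $t$ or summed over a schedule.*
2. *For every $\Delta>0$ and $T=N\Delta\ge\tau$, the denoised output $m(\hat Y_N,T)$ has law exactly $\mu_{n,k}$.*
3. *For the same parameters, $W_1(\hat x,\mu_{n,k})\le2(\tau+\Delta)/T+5n^4/\sqrt T$.*

*Proof.* By projection, assume $m_0$ is bounded. For $t<\tau$, draw a fresh uniform signed permutation matrix $O$ and set
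$$m(y,t)=O^\top m_0(OyO^\top,t)\,O .$$
For $t\ge\tau$, set $m(y,t)=\Pi(y)=ww^\top$, with $w$ defined as follows. Let $S(y)$ index the $k$ largest diagonal entries of $y$, and let $a=\min S(y)$. Put $w_a=1/\sqrt k$, put $w_j=\mathrm{sign}(y^{aj})/\sqrt k$ for the other $j\in S(y)$, and put $w_j=0$ elsewhere. Superscripts denote matrix entries, and ties have probability zero.

*Risk.* Conjugation by $O$ is an isometry that preserves the target and the noise, so the risk is unchanged for $t<\tau$. For $t\ge\tau$, we have $\Pi(tx+W_t)=x$ whenever every entry of $W_t$ has magnitude below $t/(2k)$. This fails with probability at most $2n^2e^{-t/(8k^2)}$, and $\|\Pi(y)-x\|^2\le2$ always. Item 1 follows.

*Law of the denoised output.* Let $\sigma=t_\ell$ be the first grid time at or after $\tau$. Before $\sigma$, the transition kernel commutes with signed permutations, so the law of $\hat Y_\ell$ is invariant under them.

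From $\sigma$ onward, the diagonal of the drift is $\mathbf 1_{S(y)}/k$. The diagonal thus evolves on its own, by a rule that commutes with permutations. Hence $S_i=S(\hat Y_i)$ is uniform for every $i\ge\ell$.

Moreover, $\Pi$ commutes with conjugation by diagonal sign matrices, so the law of $\Pi(\hat Y_N)$ is invariant under these. They act transitively on the matrices $uu^\top$ with a given support. Item 2 follows.

*The support stabilizes.* Below, sums over $i$ run over $\ell\le i<N$. Write
$$Z=\sqrt\Delta\sum_ig_i,\qquad c_i=\mathbf 1_{S_i}/k,\qquad U_0=\Delta\sum_i\mathbf 1[S_i\ne S_N].$$
Let $\Phi(y)$ be the mean of the $k$ largest diagonal entries of $y$. Summing the inequalities $\Phi(\hat Y_{i+1})\ge\langle c_i,\mathrm{diag}\,\hat Y_{i+1}\rangle$ gives
$$\Phi(\hat Y_N)\ge\Phi(\hat Y_\ell)+\frac{T-\sigma}k+M,\qquad M=\sqrt\Delta\sum_i\langle c_i,\mathrm{diag}\,g_i\rangle .$$
On the other hand, $\langle c_N,c_i\rangle\le1/k-\mathbf 1[S_i\ne S_N]/k^2$. Therefore
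$$\Phi(\hat Y_N)=\langle c_N,\mathrm{diag}\,\hat Y_N\rangle\le\Phi(\hat Y_\ell)+\frac{T-\sigma}k-\frac{U_0}{k^2}+\|Z\| .$$
Since $\mathbb EM=0$ and $\mathbb E\|Z\|\le n\sqrt T$, we obtain $\mathbb EU_0\le k^2n\sqrt T$.

*The signs stabilize.* For each fixed entry $(b,j)$, let $M^{bj}=\sqrt\Delta\sum_i\mathrm{sign}(\hat Y_i^{bj})g_i^{bj}$. Both $\mathbb E|M^{bj}|$ and $\mathbb E|Z^{bj}|$ are at most $\sqrt T$.

Now fix a trajectory, let $a=\min S_N$, and take $j\in S_N\setminus\{a\}$. Let $U_j$ be $\Delta$ times the number of steps at which $S_i=S_N$ but $\hat Y_i^{aj}$ and $\hat Y_N^{aj}$ have different signs. The $(a,j)$ entry of the drift has magnitude at most $1/k$, and it equals $\mathrm{sign}(\hat Y_i^{aj})/k$ when $S_i=S_N$.

Summing $|\hat Y_{i+1}^{aj}|\ge\mathrm{sign}(\hat Y_i^{aj})\hat Y_{i+1}^{aj}$ gives the left inequality below. Expanding $\mathrm{sign}(\hat Y_N^{aj})\hat Y_N^{aj}$ into increments gives the right one:
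$$-\frac{2U_0}k+M^{aj}\ \le\ |\hat Y_N^{aj}|-|\hat Y_\ell^{aj}|-\frac{T-\sigma}k\ \le\ -\frac{2U_j}k+|Z^{aj}| .$$
Thus $U_j\le U_0+\frac k2(|M^{aj}|+|Z^{aj}|)$.

Let $U=\Delta\sum_i\mathbf 1[\Pi(\hat Y_i)\ne\Pi(\hat Y_N)]$, so that $U\le U_0+\sum_jU_j$. Bounding the noise terms by their sum over all $n^2$ entries gives
$$\mathbb EU\le k^3n\sqrt T+kn^2\sqrt T\le2n^4\sqrt T .$$
Finally, the drift is bounded, and the total noise over all $N$ steps has expected norm at most $n\sqrt T$. Hence
$$\mathbb E\|\hat Y_N-T\,\Pi(\hat Y_N)\|\le2\sigma+2\,\mathbb EU+n\sqrt T .$$
Dividing by $T$ and using Item 2 and $\sigma\le\tau+\Delta$ proves Item 3. ∎

**Remark F.2.** The drift in Theorem F.1 is discontinuous and does not vanish on pure noise, so it is consistent with the Lipschitz impossibility theorem of [MV25]. Since $m_0$ is arbitrary, its near-optimality among efficient drifts needs no conjecture about the algorithmic threshold.
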